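# Retractive flags and the existence of solutions to nonconvex minimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a necessary and sufficient condition for the minimization of a proper closed function over a closed set to be stably solvable. This means that solutions exist, and can be chosen locally bounded, when linear constraints with varying right-hand sides are added. The condition replaces asymptotic directions by asymptotic flags, which record all the rates at which a sequence diverges. It strictly extends the existence theorem of Rele and Nedić, needs no decay assumption, and corrects their necessity statement. As applications, we prove new Frank–Wolfe type theorems. They contain the cubic theorem of Andronov, Belousov and Shironin and the recent theorem of Lee, Li and Pham.

**Keywords:** Existence of solutions, Nonconvex problems, Retractive directions, Frank–Wolfe theorem

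## 1 Introduction

We study the existence of solutions to the problem
$$\inf_{x\in X} f(x), \tag{P}$$
where, throughout, $X\subseteq\mathbb R^n$ is closed, $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and closed, and $X\cap\operatorname{dom}f\neq\emptyset$.

Frank and Wolfe [8] proved that a quadratic function bounded below on a polyhedron attains its infimum there. The same is true for cubic functions [1, 10], for convex polynomial programs [4], and for a quadratic function under linear constraints and one convex quadratic inequality [13]. Recently, Lee, Li and Pham [12] proved a conjecture from [4] by allowing this one inequality to be given by any convex polynomial.

General existence theorems based on asymptotic directions were developed in [2, 3, 5, 14, 15]. Auslender [2] and Penot [15] characterize existence by the possibility of replacing the terms of a divergent sequence with points that are no worse and that reduce the norm or another coercive function. Bertsekas and Tseng [5] work with retractive and horizon directions of nested sets. Criteria for semialgebraic data are given in [11].

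Our starting point is the main result of Rele and Nedić [16, Theorems 4.2 and 4.3]. In the notation of Section 2, it states that (P) has a solution if $f$ satisfies a decay bound and
$$X_\infty\cap\mathcal K(f)\subseteq\mathcal R(X)\cap\mathcal R(f). \tag{1}$$
For existence alone, the decay bound can be removed by the set intersection argument of [5]. The real restriction is (1). It is asserted to be necessary in [16, Section 4.2], but it fails even for a constant function on a parabolic region (Example 4.1).

The difficulty is that one direction says too little about a divergent sequence. We use its whole ordered list of directions, which we call a flag. This description of sequences also underlies the astral space of Dudík, Schapire and Telgarsky [7]. Our contributions are as follows.

(1) We prove that (P) is stably solvable **if and only if** all its asymptotic flags are retractive (Theorems 4.1 and 4.3). No convexity, decay bound or lower bound is assumed. The equivalence concerns stable solvability, since no condition at infinity can characterize existence alone (Section 4.2).

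(2) We give a sufficient condition that, like (1), is checked on $X$ and $f$ separately (Theorem 4.2). For a sequence with direction $d$, condition (1) requires all the steps $x\mapsto x-\rho d$, $\rho>0$. We show that any single step in the span of the flag suffices, unless it is a nonnegative multiple of $d$. The step may even increase the norm.

(3) We prove stable solvability, whenever the infimum is finite, for three classes of nonconvex problems (Theorems 6.1 and 6.2):

- a cubic with a quadratic lower bound, plus any number of convex polynomials with nonnegative affine weights, on a polyhedron;
- a quadratic plus a convex polynomial, under linear constraints and one convex polynomial inequality;
- a quadratic, under linear constraints and one convex polynomial equation or reverse inequality.

Attainment in the first class was known for a cubic alone [1], and for a quadratic plus one weighted term [12, Lemma 4.2]. In the second class it was known for a quadratic objective [12] and for a convex objective [4].

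Section 2 collects background material, and Section 3 introduces stable solvability and flags. Section 4 contains the main results. Sections 5 and 6 apply them to convex and nonconvex problems.

## 2 Notation and Terminology

We use the Euclidean norm and write $\partial_dh=\langle\nabla h,d\rangle$. A quadratic (cubic) is a polynomial of degree at most two (three). The letter $C$ denotes constants that do not depend on the sequence index $k$ and may change from line to line.

### 2.1 Asymptotic Cones and Retractive Directions

A sequence $\{x_k\}$ converges in the direction $d$ if $x_k/\tau_k\to d$ for some $\tau_k\to+\infty$. The directions of sequences in $X$ form the asymptotic cone $X_\infty$. We set
$$f_\infty(d)=\liminf_{d'\to d,\ \tau\to+\infty}\frac{f(\tau d')}{\tau},\qquad \mathcal K(f)=\{d\mid f_\infty(d)\le0\}.$$

As in [16], a vector $d\in X_\infty$ belongs to $\mathcal R(X)$ if $x_k-\rho d\in X$ for large $k$, whenever $\rho>0$ and $\{x_k\}\subseteq X$ converges in the direction $d$. A vector $d\in\mathcal K(f)$ belongs to $\mathcal R(f)$ if $f(x_k-\rho d)\le f(x_k)$ for large $k$, whenever $\rho>0$ and $\{x_k\}\subseteq\operatorname{dom}f$ converges in the direction $d$.

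### 2.2 Polyhedra and Convex Polynomials

A nonempty polyhedron $Q$ is the sum of a polytope and $Q_\infty$. An affine function $a$ that is bounded below on $Q$ attains its minimum on a face $G$, and Hoffman's bound [9] gives
$$\operatorname{dist}(x,G)\le C\Big(a(x)-\min_Q a\Big)\qquad\text{for all }x\in Q. \tag{2}$$

The following facts are essentially contained in [4] and [12, Section 2]. We prove them in the form that we need.

**Lemma 2.1.** *Let $h$ be a convex polynomial, and let $x_k/\tau_k\to d$ with $\tau_k\to+\infty$.*

*(a) If $\lambda=\liminf_k h(x_k)/\tau_k^2<+\infty$, then $\partial_dh$ is affine, and the constant $\alpha=\frac12\partial_d^2h$ satisfies $0\le\alpha\le\lambda$. If $\alpha=0$, then $\partial_dh$ is constant.*

*(b) If $\{h(x_k)\}$ is bounded above, then $\partial_dh$ is a nonpositive constant.*

*(c) If $h\ge0$, then for each $\epsilon>0$ there is $C_\epsilon$ such that*
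$$|h(x+w)-h(x)|\le(\epsilon h(x)+C_\epsilon)\|w\|\qquad\text{for all }x\text{ and all }\|w\|\le1.$$

*Proof.* (a) After subtracting an affine minorant, we may assume $h\ge0$. Fix $x$ and let $v_k=(x_k-x)/\tau_k\to d$. Along a subsequence, convexity makes the polynomials $s\mapsto\tau_k^{-2}h(x+s\tau_kv_k)$ uniformly bounded on $[0,1]$. Their coefficients $\tau_k^{j-2}\partial_{v_k}^jh(x)/j!$ are then bounded, so $\partial_d^jh(x)=0$ for $j\ge3$. Thus
$$h(x+sd)=h(x)+s\,b(x)+s^2a(x)$$
with polynomials $a$ and $b$.

The inequality $0\le h(x+sd)\le\frac12h(2x)+\frac12h(2sd)$ gives $0\le a(x)\le2a(0)$, so $a$ is a constant $\alpha\ge0$. Then $h+sb$ is convex for every real $s$, so $b$ is affine. If $\alpha=0$, nonnegativity of $h$ forces $b=0$. Finally, taking $x=x_k-\tau_kd=o(\tau_k)$ and $s=\tau_k$ gives $h(x_k)\ge(\alpha-o(1))\tau_k^2$.

(b) By (a), $\partial_dh$ is a constant $\kappa$. Since $h$ has an affine minorant, $h(x_k)=h(x_k-\tau_kd)+\kappa\tau_k\ge(\kappa-o(1))\tau_k$. Hence $\kappa\le0$.

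(c) Let $\|u\|=1$ and $R\ge1$, and put $K_R=\max_{\|y\|\le R}h(y)$. On the triangle with vertices $(1,0)$ and $(0,\pm1)$, the polynomial $\phi(s,t)=h(sx+tRu)$ takes values in $[0,h(x)+K_R]$. By equivalence of norms on polynomials of bounded degree,
$$|\phi(1,t)-\phi(1,0)|\le C(h(x)+K_R)|t|\qquad\text{for }|t|\le1,$$
where $C$ depends only on the degree of $h$. Take $R\ge C/\epsilon$, $u=w/\|w\|$ and $t=\|w\|/R$. ∎

## 3 Stable Solvability, Retractive Flags

### 3.1 Stable Solvability

**Definition 3.1.** Problem (P) is *stably solvable* if, for every matrix $A$ and every $\beta>0$, there is $R$ with the following property. Whenever $\|b\|\le\beta$ and some $x\in X$ satisfies $Ax\le b$ and $f(x)\le\beta$, the problem
$$\inf\{f(x)\mid x\in X,\ Ax\le b\}\tag{3}$$
has a solution of norm at most $R$.

Taking $A=0$ and $b=0$ shows that a stably solvable problem has a finite optimal value and a solution. Attainment under added linear constraints, without the uniform bound, also appears in [6] and [12, Lemma 3.2].

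**Lemma 3.1.** *Problem (P) is stably solvable if and only if the following holds. Whenever $x_k\in X$ and $Ax_k\le b_k$, with $\{b_k\}$ bounded and $\{f(x_k)\}$ bounded above, there is a bounded sequence $\{y_k\}$, defined for infinitely many $k$, such that*
$$y_k\in X,\qquad Ay_k\le b_k,\qquad f(y_k)\le f(x_k).\tag{4}$$

*Proof.* Necessity is immediate. Conversely, apply the condition to a minimizing sequence of (3), with $b_k=b$. By closedness of $X$ and $f$, a cluster point of $\{y_k\}$ solves (3). If no uniform $R$ existed, there would be vectors $b_k$ as in Definition 3.1 whose least-norm solutions satisfy $\|x_k\|\to\infty$. The points in (4) would be bounded solutions of the same problems, a contradiction. ∎

### 3.2 Flags

A *flag* of length $r$ is an ordered orthonormal family $D=(d_1,\dots,d_r)$. We write $E$ for its span and $z(x)$ for the orthogonal projection of $x$ onto $E^\perp$. We put
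$$t_i(x)=\langle x,d_i\rangle\quad(1\le i\le r),\qquad t_{r+1}(x)=1.$$
For $r\ge1$ and $M\ge1$, define
$$\sigma_M(x)=\min_{1\le i\le r}\big(t_i(x)-Mt_{i+1}(x)\big),\qquad N_M=\{x\mid\sigma_M(x)\ge0\}.$$
The polyhedra $N_M$ shrink as $M$ grows.

**Definition 3.2.** A sequence $\{x_k\}$ *converges along $D$* if $\{z(x_k)\}$ is bounded and, for each $M$, we have $x_k\in N_M$ for all large $k$. Convergence along the empty flag means boundedness.

Thus all the coordinates $t_1(x_k),\dots,t_r(x_k)$ tend to $+\infty$, each faster than the next, and $x_k/t_1(x_k)\to d_1$. The sequence determines its flag. We associate with it the *slices*
$$T_k=(x_k+E)\cap N_M,$$
leaving their dependence on $M$ implicit.

**Lemma 3.2.** *(a) A sequence at bounded distance from a subspace $V$ has a subsequence that converges along a flag contained in $V$.*

*(b) Let $\{x_k\}$ converge along a nonempty flag $D$, and let $a$ be affine with $\{a(x_k)\}$ bounded above. Then either $a$ is constant on every translate of $E$, or $\sup_k\sup_{T_k}a\to-\infty$ as $M\to\infty$. In particular, if $Ax_k\le b_k$ with $\{b_k\}$ bounded, then for all large $M$ we have $Ay\le b_k$ for all $k$ and all $y\in T_k$.*

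*(c) If $w\in E$ is not a nonnegative multiple of $d_1$, then for all large $M$ and all $x$ we have $\sigma_M(x+sw)\to-\infty$ as $s\to+\infty$.*

*Proof.* (a) We use induction on $\dim V$. A bounded sequence converges along the empty flag. Otherwise, pass to a subsequence with $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to d_1\in V$. The points $x_k-t_1(x_k)d_1$ have norm $o(t_1(x_k))$ and lie at bounded distance from $V\cap d_1^\perp$. The induction hypothesis supplies $d_2,\dots,d_r$.

(b) Suppose that there is a first index $i$ with $\partial_{d_i}a\ne0$. On $N_M$ we have $t_i\ge M$ and $0<t_j\le t_i/M$ for $j>i$. Hence, uniformly over $k$ and $y\in T_k$,
$$a(y)=t_i(y)\big(\partial_{d_i}a+O(1/M)\big).$$
Since $\{a(x_k)\}$ is bounded above, $\partial_{d_i}a<0$. This proves the first assertion, and applying it to each row of $A$ proves the second.

(c) Let $i\le r$ be the last index with $t_i(w)\neq0$. If $t_i(w)<0$, the $i$th term of $\sigma_M$ has negative slope along $w$. Otherwise $i\ge2$, and the preceding term has slope $t_{i-1}(w)-Mt_i(w)$, which is negative for large $M$. ∎

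### 3.3 Retractive Flags and Retractive Steps

**Definition 3.3.** Let $D$ be a nonempty flag. A *$D$-sequence* is a sequence in $X$ that converges along $D$ and on which $f$ is bounded above. If one exists, $D$ is an *asymptotic flag* of (P).

An asymptotic flag $D$ is *retractive* if, for every $D$-sequence $\{x_k\}$ and every $M_0$, there are $M\ge M_0$, a constant $C$ and, for infinitely many $k$, points $y_k$ such that
$$y_k\in X\cap T_k,\qquad f(y_k)\le f(x_k),\qquad\sigma_M(y_k)\le C.\tag{5}$$

Condition (5) asks only that one of the $r$ inequalities defining $N_M$ have bounded slack. The points $y_k$ may be unbounded, and they may be longer than $x_k$. When verifying (5), we may pass to subsequences.

The next definition is the counterpart for flags of $\mathcal R(X)$ and $\mathcal R(f)$.

**Definition 3.4.** The set $\mathcal R(X;D)$ consists of the $v\in E$ such that $x_k-v\in X$ for large $k$, whenever $\{x_k\}\subseteq X$ converges along $D$. The set $\mathcal R(f;D)$ consists of the $v\in E$ such that $f(x_k-v)\le f(x_k)$ for large $k$, whenever $\{x_k\}$ converges along $D$ and $\{f(x_k)\}$ is bounded above.

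**Lemma 3.3.** *Suppose that a property of points holds eventually along every $D$-sequence. Then, for every $\beta$ and all sufficiently large $M$, it holds at every $x\in X\cap N_M$ with $\|z(x)\|\le\beta$ and $f(x)\le\beta$.*

*Proof.* Otherwise we could choose a violating point for each $M=1,2,\dots$, and these points would form a $D$-sequence. ∎

## 4 Main Results

### 4.1 Sufficient Conditions for Existence of Solutions

The proofs in [16] regularize the objective. We argue instead by reducing dimension, in the spirit of the induction of Frank and Wolfe [8].

**Theorem 4.1.** *If every asymptotic flag of (P) is retractive, then (P) is stably solvable. In particular, its optimal value is finite and attained.*

*Proof.* Let $A$, $\{b_k\}$ and $\{x_k\}$ be as in Lemma 3.1. Consider all sequences, indexed by infinite sets of integers, that satisfy (4) and converge along some flag. By Lemma 3.2(a), a subsequence of $\{x_k\}$ is one of them. Choose one, $\{y_k\}$, whose flag $D$ has the least possible length $r$. It suffices to show that $r=0$.

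Suppose that $r\ge1$. Then $\{y_k\}$ is a $D$-sequence. By Lemma 3.2(b), there is $M_0$ such that its $k$th slice satisfies $Ay\le b_k$ whenever $M\ge M_0$. Retractivity therefore gives $M\ge M_0$ and, for infinitely many $k$, points $y_k'\in y_k+E$ that satisfy (4) and $0\le\sigma_M(y_k')\le C$.

Along a subsequence, the minimum defining $\sigma_M(y'_k)$ is attained at a fixed index $i$. Put $\nu=d_i-Md_{i+1}$ if $i<r$, and $\nu=d_r$ if $i=r$. Both $z(y_k')$ and $\langle\nu,y_k'\rangle$ are bounded. Hence $\{y_k'\}$ lies at bounded distance from $E\cap\nu^\perp$, which has dimension $r-1$. By Lemma 3.2(a), a subsequence converges along a flag of length less than $r$, a contradiction. ∎

**Theorem 4.2.** *Suppose that every asymptotic flag $D=(d_1,\dots,d_r)$ of (P) satisfies*
$$\mathcal R(X;D)\cap\mathcal R(f;D)\not\subseteq\{-\lambda d_1\mid\lambda\ge0\}.\tag{6}$$
*Then (P) is stably solvable.*

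*Proof.* Let $\{x_k\}$ be a $D$-sequence, and let $\beta$ bound $\|z(x_k)\|$ and $f(x_k)$ from above. Take $v$ in the left side of (6) but not in the right side. By Lemma 3.3, for all large $M$,
$$x-v\in X\quad\text{and}\quad f(x-v)\le f(x)$$
whenever $x\in X\cap N_M$, $\|z(x)\|\le\beta$ and $f(x)\le\beta$. Fix such an $M\ge M_0$ for which Lemma 3.2(c) also applies to $w=-v$.

For large $k$ we have $x_k\in N_M$. The points $x_k,\ x_k-v,\ x_k-2v,\dots$ eventually leave $N_M$. Until they do, they stay in $X\cap(x_k+E)$ and their objective values do not increase. Let $y_k$ be the last point before the first exit. Since $\sigma_M(y_k-v)<0$, we have $\sigma_M(y_k)\le(1+M)\|v\|$. Thus (5) holds, and Theorem 4.1 applies. ∎

**Corollary 4.1.** *Condition (1) implies (6) for every asymptotic flag. Hence it implies stable solvability, with no decay assumption.*

*Proof.* A $D$-sequence converges in the direction $d_1$, and $f$ is bounded above on it. Thus $d_1\in X_\infty\cap\mathcal K(f)$. By (1), $d_1\in\mathcal R(X;D)\cap\mathcal R(f;D)$. ∎

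The next example shows that (6) is strictly weaker than (1). It also shows that the ray in (6) must be excluded, and that flags of full length must be considered.

**Example 4.1.** For $n\ge2$, let
$$X=\{\xi\in\mathbb R^n\mid \xi_i\ge \xi_{i+1}^2\text{ for }i<n,\ \ \xi_n\ge0\}.$$
An unbounded sequence in $X$ has a subsequence whose first $r$ coordinates tend to infinity while the others stay bounded. Hence the only possible asymptotic flags are $D_r=(e_1,\dots,e_r)$, where the $e_i$ are the coordinate vectors. The defining inequalities give $e_r\in\mathcal R(X;D_r)$.

For $f=0$, condition (6) holds and every feasible point is optimal. However, the points $(k^2,k,0,\dots,0)$ show that $e_1\notin\mathcal R(X)$, so (1) fails.

For $f(\xi)=e^{-\xi_n}$ there is no solution. Yet (6) holds for $D_1,\dots,D_{n-1}$, and $-e_1\in\mathcal R(X;D_n)\cap\mathcal R(f;D_n)$. ∎

### 4.2 Necessity of the Condition in Theorem 4.1

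Example 4.1 disproves the necessity of (1). The argument in [16, Section 4.2] shows that the hypotheses there imply Penot's conditions, whereas necessity would require the reverse implication.

In fact, existence alone cannot be decided by the behavior of the data outside a bounded set. The function $e^{-x}$ has no minimizer on $\mathbb R$, but lowering its value at the origin to $-1$ gives a closed function that has one. For stable solvability, the converse of Theorem 4.1 does hold.

**Theorem 4.3.** *Problem (P) is stably solvable if and only if all its asymptotic flags are retractive.*

*Proof.* Sufficiency is Theorem 4.1. Conversely, let $\{x_k\}$ be a $D$-sequence and fix any $M\ge1$. The slice $T_k$ is given by $z(y)=z(x_k)$ and $y\in N_M$. This is a linear system with a fixed matrix and bounded right-hand sides, and $x_k$ satisfies it for large $k$. Stable solvability gives a bounded sequence of points $y_k\in X\cap T_k$ with $f(y_k)\le f(x_k)$. These points satisfy (5). ∎

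## 5 Implications for Convex Problems

Under convexity, it is enough to reduce the last coordinate of the flag by one unit. The following result replaces the equivalence in [16, Theorem 5.1], whose necessity part also fails in Example 4.1.

**Theorem 5.1.** *Suppose that all the sets $\{x\in X\mid f(x)\le\gamma\}$ are convex. Then (P) is stably solvable if and only if, for every asymptotic flag $D$, every $D$-sequence $\{x_k\}$ and all large $k$, there is*
$$y\in X\cap\big(x_k-d_r+\operatorname{span}\{d_1,\dots,d_{r-1}\}\big)\quad\text{with}\quad f(y)\le f(x_k).\tag{7}$$

*Proof.* Stable solvability gives a bounded sequence of points $y_k\in X\cap(x_k+E)$ with $f(y_k)\le f(x_k)$. Since $t_r(x_k)\to\infty$, the segment $[x_k,y_k]$ contains a point satisfying (7) for large $k$.

Conversely, let $\{x_k\}$ be a $D$-sequence and let $M$ be large. By Lemma 3.3, the move (7) can be repeated, starting from $x_k$, as long as the current point is in $N_M$. Each move lowers $t_r$ by one, so some move leaves $N_M$. The corresponding segment contains a point with $\sigma_M=0$. By convexity this point satisfies (5), and Theorem 4.1 applies. ∎

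## 6 Implications for Nonconvex Problems

### 6.1 Polyhedral Constraint Set

Let $Q$ be a nonempty polyhedron, and let $p$ be a cubic such that
$$p(x)\ge-C(1+\|x\|^2)\qquad\text{for all }x\in Q.\tag{8}$$
Every quadratic satisfies (8), as does every cubic that is bounded below on $Q$.

**Lemma 6.1.** *If $d\in Q_\infty$ and $\partial_d^3p=0$, then*
$$\partial_dp(y)\ge-C(1+\|y\|)\big(1+|\partial_d^2p(y)|\big)\qquad\text{for all }y\in Q.$$

*Proof.* Adding a multiple of $1+\|x\|^2$ to $p$ affects only the constant in the conclusion, so we may assume $p\ge0$ on $Q$. With the affine function $a=\frac12\partial_d^2p$, we have
$$p(y)+s\,\partial_dp(y)+s^2a(y)\ge0\qquad\text{for }y\in Q,\ s\ge0.$$
Hence $a\ge0$ on $Q$. Let $G$ be the face on which $a$ is minimal.

Taking $s=(1+\|y\|)^{3/2}$ gives $\partial_dp(y)\ge-C(1+\|y\|)^{3/2}$ on $G$. The homogeneous quadratic part of $\partial_dp$ is therefore nonnegative on $G_\infty$. Writing $G$ as a polytope plus $G_\infty$, we obtain $\partial_dp(y)\ge-C(1+\|y\|)$ on $G$.

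For $y\in Q$, (2) gives $\bar y\in G$ with $\|y-\bar y\|\le Ca(y)\le C(1+\|y\|)$. Then $\partial_dp(y)\ge\partial_dp(\bar y)-C(1+\|y\|)a(y)$, and the claim follows. ∎

**Theorem 6.1.** *Let*
$$f=p+\sum_{j=1}^m\ell_jh_j,$$
*where $p$ is a cubic satisfying (8), each $h_j$ is a convex polynomial, and each $\ell_j$ is affine and nonnegative on $Q$. If $f$ is bounded below on $Q$, then the problem $\inf_Qf$ is stably solvable.*

The proof moves points to a face by (2) and controls the cost by Lemma 2.1(c). This combination is also used in [12, Lemma 4.2].

*Proof.* Subtracting affine minorants from the $h_j$ changes $p$ by a quadratic, so we may assume $h_j\ge0$. We use induction on $\dim Q$, the case of a point being trivial, and verify the hypothesis of Theorem 4.1.

Let $\{x_k\}$ be a $D$-sequence, and put $d=d_1\in Q_\infty$ and $\tau_k=t_1(x_k)$. By Lemma 3.2(b), we can fix $M\ge M_0$ with $T_k\subseteq Q$ for all $k$. We consider only large $k$, so that $x_k\in T_k$. By (8),
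$$0\le\ell_j(x_k)h_j(x_k)\le C\tau_k^2\qquad\text{for all }j.\tag{9}$$

Along a subsequence, each ratio $h_j(x_k)/\tau_k^2$ either tends to infinity or is bounded. Let $J$ be the set of indices of the first kind, and put $\ell=\sum_{j\in J}\ell_j$. By (9), $\epsilon_k=\ell(x_k)\to0$. Hence $G=\{x\in Q\mid\ell(x)=0\}$ is a nonempty face of $Q$.

(*Step 1: The case $G\ne Q$.*) By (2), there are points $\bar x_k=x_k+w_k\in G$ with $\|w_k\|\le C\epsilon_k$. We have $|p(\bar x_k)-p(x_k)|\le C\epsilon_k\tau_k^2$. For $j\notin J$, Lemma 2.1(c) and (9) give $h_j(\bar x_k)\le C\tau_k^2$ and
$$|(\ell_jh_j)(\bar x_k)-(\ell_jh_j)(x_k)|\le C\epsilon_kh_j(\bar x_k)+C\epsilon_k\ell_j(x_k)\big(h_j(x_k)+1\big)\le C\epsilon_k\tau_k^2.$$

The terms with $j\in J$ vanish at $\bar x_k$. At $x_k$ their sum is at least $\omega_k\epsilon_k\tau_k^2$, where $\omega_k=\min_{j\in J}h_j(x_k)/\tau_k^2\to\infty$. Consequently, for large $k$,
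$$f(\bar x_k)\le f(x_k)-\epsilon_k\tau_k^2.$$

By induction, the problem on $G$ is stably solvable. The constraint $y\in T_k+w_k$ has a fixed matrix and bounded right-hand sides, and $\bar x_k$ satisfies it. So there is a bounded sequence of points $\bar y_k\in G\cap(T_k+w_k)$ with $f(\bar y_k)\le f(\bar x_k)$. The points $y_k=\bar y_k-w_k\in T_k$ are bounded, and for large $k$,
$$f(y_k)\le f(\bar y_k)+C\epsilon_k\le f(x_k).$$
This proves (5).

(*Step 2: If $G=Q$, then $f$ is quadratic along $d$.*) The terms with $j\in J$ now vanish on $Q$, and we delete them. By Lemma 2.1(a), each remaining $\partial_dh_j$ is affine. Put $\alpha_j=\frac12\partial_d^2h_j$.

If $\alpha_j=0$, then $\partial_dh_j=0$, because $h_j\ge0$. If $\alpha_j>0$, then $\{\ell_j(x_k)\}$ is bounded by (9) and Lemma 2.1(a), so $\partial_d\ell_j=0$. In all cases $\partial_d\ell_j\ge0$. Also, $-C\tau_k^2\le p(x_k)\le C$ implies $\partial_d^3p=0$. Therefore
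$$f(y+sd)=f(y)+sB(y)+s^2a(y),$$
where
$$a=\tfrac12\partial_d^2p+\sum_j\alpha_j\ell_j,\qquad B=B_0+\sum_j(\partial_d\ell_j)h_j,\qquad B_0=\partial_dp+\sum_{\alpha_j>0}\ell_j\,\partial_dh_j.$$
The function $a$ is affine and $B_0$ is quadratic. Since $f$ is bounded below on $Q$, we have $a\ge0$ on $Q$, and $B\ge0$ on $\{y\in Q\mid a(y)=0\}$.

(*Step 3: Retraction along $d$ when $G=Q$.*) Put $s_k=\tau_k-Mt_2(x_k)$, $y_k=x_k-s_kd$ and $a_k=a(y_k)$. Then $y_k\in T_k$, $\sigma_M(y_k)=0$, $\|y_k\|=o(\tau_k)$ and $s_k/\tau_k\to1$. Moreover,
$$f(x_k)-f(y_k)=s_k\big(B(y_k)+s_ka_k\big).\tag{10}$$

When $\alpha_j>0$, the values $\ell_j(y_k)=\ell_j(x_k)$ are bounded. Hence $|\partial_d^2p(y_k)|\le2a_k+C$, and Lemma 6.1 yields
$$B(y_k)\ge B_0(y_k)\ge-o(\tau_k)(1+a_k).$$
The left side of (10) is bounded above, so $a_k\to0$. Thus $\min_Qa=0$, and (2) gives vectors $w_k$ with $\|w_k\|\le Ca_k$ and $B(y_k+w_k)\ge0$.

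If $\partial_d\ell_j>0$, then (9) gives $h_j(y_k)=h_j(x_k)\le C\tau_k$. Since $\epsilon$ is arbitrary in Lemma 2.1(c),
$$|h_j(y_k+w_k)-h_j(y_k)|\le o(\tau_k)\|w_k\|.$$
The quadratic $B_0$ satisfies the same estimate, because $\|y_k\|=o(\tau_k)$. It follows that $B(y_k)\ge-o(\tau_k)a_k$. By (10), $f(y_k)\le f(x_k)$ for large $k$, which proves (5). ∎

### 6.2 Constraint Set given by a Convex Polynomial

**Theorem 6.2.** *Let $Q$ be a polyhedron, let $q$ be a quadratic, and let $g$ and $h$ be convex polynomials. Suppose that either*

*(a) $f=q+h$ and $X=\{x\in Q\mid g(x)\le0\}$, or*

*(b) $f=q$ and $X=\{x\in Q\mid g(x)=0\}$.*

*If $X$ is nonempty and $f$ is bounded below on $X$, then (P) is stably solvable.*

Attainment in (a) with $h=0$ is the main theorem of [12]. Moving $h$ into the constraints does not reduce (a) to that case, since it creates a second nonlinear inequality.

*Proof.* We may assume $h\ge0$, and we set $h=0$ in case (b). Lemma 2.1(a), applied to $h=f-q$, shows the following.

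$(\ast)$ If $f$ is bounded above on a sequence converging in a direction $e$, then $\partial_ef$ is affine and $\partial_e^2f\le0$.

Let $\{x_k\}$ be a $D$-sequence, and put
$$d=d_1,\qquad\tau_k=t_1(x_k),\qquad\theta_k=t_2(x_k),\qquad u_k=x_k-\tau_kd.$$
We verify (5). Throughout, $M\ge M_0$ is so large that $T_k\subseteq Q$, and $k$ is so large that $x_k\in T_k$.

(*Step 1: The first direction.*) By Lemma 2.1(b), $\partial_dg=-c$ for a constant $c\ge0$. By $(\ast)$, $\ell=\partial_df$ is affine and $\partial_d\ell\le0$.

In case (a), and in case (b) with $c=0$, the ray $x_k+\mathbb R_+d$ is feasible. Boundedness below then gives $\partial_d\ell=0$ and $\ell(x_k)\ge0$. In case (b) with $c>0$ we still have $\partial_d\ell=0$, because $\{q(x_k)\}$ is bounded.

If $c=0$, the points $y_k=u_k+M\theta_kd$ satisfy (5). If $c>0$ and $r=1$, then $\{u_k\}$ is bounded and $g(x_k)\to-\infty$. So we are in case (a), and the same points satisfy (5) for large $M$.

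We may therefore assume $r\ge2$ and, after rescaling $g$, that $c=1$. Thus
$$f(u+sd)=f(u)+s\ell(u),\qquad g(u+sd)=g(u)-s.$$
Put $e=d_2$, so that $u_k/\theta_k\to e$. We have
$$\tau_k\ell(u_k)=f(x_k)-f(u_k)=O(\theta_k^2).\tag{11}$$
In case (b) this is immediate. In case (a), the left side is nonnegative and $f(u_k)\ge q(u_k)\ge-C\theta_k^2$. Since $\theta_k=o(\tau_k)$, it follows that $\ell(u_k)=o(\theta_k)$, so $\partial_e\ell=0$.

(*Step 2: The case where $\partial_eg$ is a constant $\kappa$.*) Let $v=e+\kappa d$. Then $\partial_vg=0$ and $\partial_v^2f=\partial_e^2f$. The latter is a constant $\eta$. In case (a) this follows from $(\ast)$ and $f(u_k)\le f(x_k)$, which also give $\eta\le0$. By Lemma 3.2(c), for large $M$ both half-lines $x_k\pm\mathbb R_+v$ reach the boundary of $N_M$. Their parts inside $N_M$ are feasible.

If $\eta\le0$, then $f$ is nonincreasing on one of the two half-lines. The point of that half-line on the boundary of $N_M$ satisfies (5).

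If $\eta>0$, we are in case (b). The affine function $\partial_vq$ has slope $0$ along $d$ and slope $\eta$ along $e$, so $\partial_vq(x_k)\to+\infty$. By Lemma 3.2(b), it is positive on every $T_k$ when $M$ is large. Following $-v$ to the boundary of $N_M$ gives (5).

(*Step 3: Elimination of $d$ when $\partial_eg$ is not constant.*) By Lemma 2.1(a),
$$\liminf_k\frac{g(u'_k)}{(\theta'_k)^2}>0\qquad\text{whenever }\ \theta_k'\to\infty,\ \ u_k'/\theta_k'\to e.\tag{12}$$

Consider the set of $\zeta\in E^\perp$ with $\zeta+(E\cap N_M)\subseteq Q$. It is a polyhedron, since each inequality of $Q$ imposes one linear inequality on $\zeta$. Intersecting it with a large cube gives a polytope $Z$ that contains every $z(x_k)$. For $M'\ge M$, define the polyhedron
$$U=\{u\in d^\perp\mid z(u)\in Z,\ \ t_i(u)\ge M't_{i+1}(u)\text{ for }2\le i\le r\}.$$
We can fix $M'$ so that $g(u)\ge Mt_2(u)$ on $U$. Otherwise, violating points with $M'\to\infty$ would contradict (12).

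The map $\Gamma(u)=u+g(u)d$ satisfies $g\circ\Gamma=0$ and sends $U$ into $X\cap N_M$. Hence
$$\tilde f=f\circ\Gamma=q+h+\ell g$$
is bounded below on $U$. For large $k$ we have $u_k\in U$ and $\tilde f(u_k)\le f(x_k)$. Indeed, $g(u_k)\le\tau_k$ and $\ell(u_k)\ge0$ in case (a), while $g(u_k)=\tau_k$ in case (b).

It now suffices to find a bounded sequence of points $\hat u_k\in U$, defined for infinitely many $k$, with
$$z(\hat u_k)=z(u_k),\qquad\tilde f(\hat u_k)\le\tilde f(u_k).\tag{13}$$
The points $y_k=\Gamma(\hat u_k)$ then satisfy (5). If $\ell(u_k)\ge0$ for infinitely many $k$, Theorem 6.1 for $\tilde f$ on $U\cap\{\ell\ge0\}$ provides such a sequence. This completes case (a).

(*Step 4: Negative weights in case (b).*) Suppose that $\ell(u_k)<0$ for all large $k$. Since $\tau_k=g(u_k)$, relations (11) and (12) show that $\ell(x_k)=\ell(u_k)$ is bounded. By Lemma 3.2(b), $\ell$ is constant on translates of $E$. In particular, $\ell+L\ge0$ on $U$ for some constant $L$.

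Fix a large $k$, and let $w\in U_\infty\subseteq E$. Since $\tilde f$ is bounded below on $U$ and $\ell(u_k)<0$,
$$g(u_k+sw)\le C(1+s^2)\qquad\text{for }s\ge0.$$
By Lemma 2.1(a), $\partial_wg$ is affine. The cone $U_\infty$ spans $E\cap d^\perp$, and $\partial_dg$ is constant, so $\partial_wg$ is affine for every $w\in E$. Integrating from $z(x)$ to $x$ shows that $q_1(x)=g(x)-g(z(x))$ is quadratic. Consequently,
$$\tilde f+L\,g\circ z=(q-Lq_1)+(\ell+L)g.$$
The added term $L\,g\circ z$ is bounded on $U$ and depends only on $z(u)$. Theorem 6.1, applied to the right side on $U$, therefore gives (13). ∎

**Corollary 6.1.** *Let $g$ be a convex polynomial and let $Q'\subseteq\mathbb R^{n+1}$ be a polyhedron. If a quadratic is bounded below on the nonempty set $\{x\mid(x,g(x))\in Q'\}$, then its minimization over this set is stably solvable. In particular, this covers linear constraints together with $g(x)\ge0$, or together with $\gamma_1\le g(x)\le\gamma_2$.*

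*Proof.* Apply Theorem 6.2(b) in the variables $(x,s)\in Q'$, with the equation $g(x)-s=0$. ∎

We close by showing that the natural further extensions of these theorems fail.

**Example 6.1.** On $\mathbb R^2$, the function $\psi(u)=(u_1u_2-1)^2+u_1^2$ has the unattained infimum $0$. Let
$$q_0(u)=u_1^2-2u_1u_2+1,\qquad h(u)=u_1^4+3u_1^2u_2^2+u_2^4.$$
The Hessian of $h$ is positive semidefinite, so $h$ is convex. Each problem below has the unattained infimum $0$.

- The weights in Theorem 6.1 can be neither quadratic nor negative, since $\psi=q_0+u_1^2\cdot u_2^2=q_0+h-\|u\|^4$.
- Condition (8) cannot be dropped. For the cubic $p=q_0+s^2-2s\|u\|^2$, we have $p+h=\psi+(s-\|u\|^2)^2$.
- The objectives of Theorem 6.1 are not all allowed in Theorem 6.2(a). Minimize $q_0+su_1^2$ subject to $s\ge0$ and $u_2^2\le s$.
- The term $h$ is not allowed in Theorem 6.2(b). Minimize $q_0-s^2+h$ subject to $\|u\|^2=s$.
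- A second nonlinear inequality is not allowed, as shown in [13]. Minimize $q_0+s_1s_2$ subject to $u_1^2\le s_1$ and $u_2^2\le s_2$. ∎
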